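\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\area}{area}

\title{A Short Regret Proof for Pricing Vehicle Service\\ with Unknown Demand}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A vehicle service provider that does not know its users' demand has to learn it while keeping the vehicle flow balanced at every location. Yu, Wei, and Berry gave a pricing and supply policy for this problem and bounded its time-average regret over $D$ days by $\mathcal O\big((\ln D)^{1/2}D^{-1/4}\big)$. Their proof writes the optimal prices in terms of effective resistances and controls the estimation error by a matrix recursion. We give a short, self-contained proof that needs neither tool. We compare optimal values instead of optimal prices: adding the same small supply to every link makes the solution for one demand model feasible for any nearby model. We bound the estimation error by integrating one exponential inequality over a disk. The proof gives the original theorem for all values of the policy's control parameters. It also removes the assumption that the dual variables of the price caps vanish.
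\end{abstract}

\section{Introduction}
A taxi company or a similar provider can charge a different price on each origin-destination pair, or \emph{link}. These prices cannot be chosen separately, because vehicles must enter each location at the rate at which they leave it. If the demand curves are unknown, the prices also serve as experiments, and the provider has to weigh what it learns from a price against what it earns.

Yu, Wei, and Berry \cite{YWB} formulated this problem and proposed the \emph{No-Regret Pricing and Supply} (NRPS) policy. The policy optimizes against a least squares estimate on odd days and perturbs its decisions on even days. Their main result \cite[Theorem 4.3]{YWB} bounds the payoff lost relative to a provider that knows the demand. Much of their proof is spent on finding a formula for the optimal prices and tracking the estimation error through it. We show that no such formula is needed.

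\subsection{Our Work}
We keep the model and the policy of \cite{YWB} and prove the main theorem from first principles. Table~\ref{tab:compare} compares the two proofs. Our contributions are the following.

\textbf{I. Estimation Analysis.} If the estimate is far from the true parameter, then a whole small disk of parameters fits the data much better than the true one does. A fixed parameter is exponentially unlikely to fit that well. One integration turns these two facts into a bound on the mean squared error.

\textbf{II. Regret Analysis.} We show that the optimal \emph{value} of the provider's problem is Lipschitz in the demand parameters. The only fact we use about the network is that a constant supply vector is balanced. The regret bound then follows from the triangle inequality. The argument applies whether or not the price caps bind.

\begin{table}[ht]
\centering
\caption{Ingredients of the Two Proofs.}\label{tab:compare}
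\smallskip
\begin{tabular}{|p{2.1cm}|p{7.2cm}|p{5.2cm}|}
\hline
Task & Proof in \cite{YWB} & This paper\\
\hline
Estimation & Explicit estimator, eigenvalue bounds, Sherman--Morrison recursion & One integral over a disk and Jensen's inequality\\
\hline
Flow balance & KKT conditions, Laplacian pseudoinverse, effective resistances, Thomson's principle, perturbation of the price formula & Add a constant to every supply\\
\hline
Daily regret & Separate expansions for odd and even days, with a case split on the shock & One Lipschitz estimate\\
\hline
Price caps & Dual variables assumed to vanish & No assumption\\
\hline
\end{tabular}
\end{table}

\subsection{Related Work}

\subsubsection{Spatial Pricing of Vehicle Service}
Bimpikis \emph{et al.} in \cite{BCS} studied stationary spatial pricing with known demand. Yu \emph{et al.} in \cite{YWB19} expressed optimal spatial prices through effective resistances, and they applied this technique to unknown demand in \cite{YWB}. To our knowledge, \cite{YWB} contains the only earlier proof of the theorem considered here. We take two observations from it. The first is that consecutive odd and even days supply enough price dispersion. The second is that a constant increase in supply preserves flow balance, which \cite{YWB} uses to check that the even-day decisions are feasible.

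\subsubsection{Least Squares with Adaptive Prices}
The error rate of least squares under adaptive designs goes back to Lai and Wei \cite{LW}. Keskin and Zeevi in \cite{KZ} and Khezeli and Bitar in \cite{KB} bounded this error in terms of price dispersion, and the estimation proof in \cite{YWB} follows \cite{KB}. Integrating an exponential supermartingale over its parameter is the method of mixtures \cite{PKL,APS}. Our version, with a uniform weight and a Lipschitz loss, is the one that Lee \emph{et al.} used in \cite[Theorem 3.1]{LYJ} to build confidence sequences. They trace it to Blum and Kalai \cite{BK}, among others. We claim no novelty for this device. We adapt it to the mean squared error of the projected estimator and prove the form that we need.

\subsubsection{Sensitivity of Optimal Values}
Comparing two optimal values by repairing a nearly feasible point is a classical idea \cite{Hof,BS}. In online pricing, Xu \emph{et al.} in \cite{XWWJ} used the Lipschitz continuity of the value of a transportation program to avoid tracking active constraints, for a different model and policy. Our observation is that, in the problem of \cite{YWB}, a constant increase in supply is an explicit repair, and that it can replace the whole analysis of the optimal prices.

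\section{Model}
This section restates the model of \cite{YWB}. All norms are Euclidean.

\subsection{Users' Demand}
There are $N\ge2$ locations, and every ordered pair $(i,j)$ of distinct locations is a link. On day $d$, a price $p_{ij}^d\le p_{\max}$ produces the demand
\[
\Psi_{ij}^d=\alpha_{ij}-\beta_{ij}p_{ij}^d+\epsilon_{ij}^d,
\]
which the provider observes. The unknown parameter $\theta_{ij}=(\alpha_{ij},\beta_{ij})$ lies in a known rectangle
\[
\Theta_0=[\alpha_{\min},\alpha_{\max}]\times[\beta_{\min},\beta_{\max}]\subset(0,\infty)^2 .
\]
We write $\theta\in\Theta=\Theta_0^{N(N-1)}$ for the true parameter vector. A generic element of $\Theta$ is denoted by $\vartheta$, with entries $\vartheta_{ij}=(a_{ij},b_{ij})$.

The shock $\epsilon_{ij}^d\in[\underline\epsilon,\overline\epsilon]$ has mean zero and a known distribution that does not depend on $d$. It is independent of the past $\mathcal F_{d-1}$, the $\sigma$-algebra generated by the provider's initial guess and all shocks before day $d$.\footnote{In \cite{YWB}, independence over days is stated link by link and is used in the present form (Step 4 of Appendix C there). Shocks on different links on the same day may be dependent.} As in \cite{YWB}, we assume $p_{\max}>0$ and
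\begin{equation}\label{eq:nonneg}
\alpha_{\min}-\beta_{\max}p_{\max}+\underline\epsilon\ge0 .
\end{equation}

\subsection{Provider's Decisions and Payoff}
A decision $x=(p,w)$ specifies a price $p_{ij}\le p_{\max}$ and a vehicle supply $w_{ij}\ge0$ for each link. The model puts no lower bound on prices. The supply must be \emph{balanced}, meaning that $\sum_{j\ne i}w_{ij}=\sum_{j\ne i}w_{ji}$ for every $i$. The all-ones vector $\one$ is balanced, since both sums equal $N-1$.

Let $\xi_{ij}>0$ be the travel time on $(i,j)$, and let $c\in(0,p_{\max})$ be the cost of a vehicle per time slot. When the demand parameter is $\vartheta$ and the shock vector is $\epsilon$, the payoff is
\begin{equation}\label{eq:payoff}
\Pi(\vartheta,x,\epsilon)=\sum_{i\ne j}\xi_{ij}\Big(p_{ij}\min\{a_{ij}-b_{ij}p_{ij}+\epsilon_{ij},\,w_{ij}\}-c\,w_{ij}\Big).
\end{equation}

\subsection{Performance Metric}
For a fixed $\vartheta\in\Theta$, consider the problem
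\begin{equation}\label{eq:problem}
\begin{aligned}
V(\vartheta)=\max_{x=(p,w)}\quad&\E\,\Pi(\vartheta,x,\epsilon^d)\\
\text{s.t.}\quad&w\text{ is balanced},\\
&w_{ij}=a_{ij}-b_{ij}p_{ij},\quad p_{ij}\le p_{\max},\quad w_{ij}\ge0\quad\text{for all }i\ne j .
\end{aligned}
\end{equation}
It does not depend on $d$. We denote its solution by $x^*(\vartheta)=(p^*(\vartheta),w^*(\vartheta))$; see Lemma~\ref{lem:bounded}. The \emph{clairvoyant policy} uses $x^*(\theta)$ every day and earns $V(\theta)$ in expectation. A policy with decisions $x^1,x^2,\ldots$ therefore has the \emph{time-average regret}
\[
\Delta_D=\frac1D\sum_{d=1}^D R_d,\qquad R_d=V(\theta)-\E\,\Pi(\theta,x^d,\epsilon^d).
\]

\section{The Pricing and Supply Policy}

\subsection{Estimation of Demand Model Parameters}
After $n\ge2$ days, the least squares estimate for link $(i,j)$ is
\[
\tilde\theta_{ij}^n=\argmin_{(a,b)\in\mathbb R^2}\sum_{t=1}^n\big(\Psi_{ij}^t-a+b\,p_{ij}^t\big)^2 .
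\]
The provider projects it onto $\Theta_0$ to obtain $\hat\theta_{ij}^n=(\hat\alpha_{ij}^n,\hat\beta_{ij}^n)$. The initial guess $\hat\theta^0\in\Theta$ is arbitrary and may be random.

\subsection{The NRPS Policy}
The policy of \cite{YWB} has control parameters $\rho\in(0,\infty)$ and $\eta\in(0,\frac12)$. For $n=0,2,4,\ldots$, it acts as follows.
\begin{itemize}
\item On the odd day $d=n+1$, it uses $x^d=x^*(\hat\theta^n)$.
\item On the even day $d=n+2$, it uses
\begin{equation}\label{eq:even}
p_{ij}^d=p_{ij}^*(\hat\theta^n)-\frac{\rho}{\hat\beta_{ij}^n}\,d^{-\eta},\qquad
w_{ij}^d=w_{ij}^*(\hat\theta^n)+\rho\,d^{-\eta}.
\end{equation}
\end{itemize}

\subsection{Boundedness of the Decisions}
We eliminate the prices from \eqref{eq:problem} by writing $p_{ij}=(a_{ij}-w_{ij})/b_{ij}$. With $\epsilon_{ij}^-=\E\min\{\epsilon_{ij}^d,0\}$, the problem becomes that of maximizing
\begin{equation}\label{eq:H}
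H(\vartheta,w)=\sum_{i\ne j}\xi_{ij}\left(\frac{(a_{ij}-w_{ij})(w_{ij}+\epsilon_{ij}^-)}{b_{ij}}-c\,w_{ij}\right)
\end{equation}
over the closed convex set
\begin{equation}\label{eq:W}
W(\vartheta)=\big\{w\text{ balanced}:\ w_{ij}\ge a_{ij}-b_{ij}p_{\max}\text{ for all }i\ne j\big\}.
\end{equation}
The constraint $w_{ij}\ge0$ is redundant by \eqref{eq:nonneg}, since $\underline\epsilon\le0$. The following lemma, like the results of the next section, is proved in the appendices.

\begin{lemma}\label{lem:bounded}
Problem \eqref{eq:problem} has a unique solution $x^*(\vartheta)$, which is bounded uniformly over $\vartheta\in\Theta$. Hence the NRPS decisions are bounded uniformly over all days and all outcomes.
\end{lemma}

\section{Performance of the Policy}
From now on, $C$ denotes a finite positive constant that may change from one occurrence to the next. Constants may depend on $\rho$, $\eta$, and the known model data. They never depend on the day, the horizon, $\theta$, or the outcome.

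\subsection{Upper Bound on Squared Estimation Error}
We first recover the estimation bound of \cite[Theorem 4.1]{YWB}.

\begin{theorem}\label{thm:est}
Under the NRPS policy, every link $(i,j)$ and every $n\ge2$ satisfy
\[
\E\,\|\hat\theta_{ij}^n-\theta_{ij}\|^2\le C\,\frac{\ln n}{n^{1-2\eta}} .
\]
\end{theorem}

\subsection{Difficulty of Regret Analysis}
It remains to convert estimation error into lost payoff. The route in \cite{YWB} is to bound $p^*(\hat\theta^n)-p^*(\theta)$ through a closed form for $p^*$. Flow balance makes each price depend on all the parameters, and the closed form requires the dual variables of the constraints $p_{ij}\le p_{\max}$ to vanish. The regret bound in \cite{YWB} is accordingly derived under this assumption, both for the true problem and for every estimated problem.\footnote{Appendix F of \cite{YWB} discusses the no-regret conclusion when the dual variables of the estimated problems vanish only from some day on.}

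\subsection{Optimal Value-Based Solution}
Regret is a difference of payoffs, so we compare optimal values directly. In \eqref{eq:W}, the parameter enters only through the lower bounds on the supply. A small increase in these bounds can be met by adding a small multiple of $\one$, which keeps the supply balanced. This gives the next result.

\begin{proposition}\label{prop:value}
For all $\vartheta,\vartheta'\in\Theta$, we have $|V(\vartheta)-V(\vartheta')|\le C\|\vartheta-\vartheta'\|$.
\end{proposition}

\subsection{Upper Bound on Time-Average Regret}
The provider plans to earn $V(\hat\theta^n)$. This amount is close to $V(\theta)$ by Proposition~\ref{prop:value}. It is also close to the provider's actual expected payoff, because $\Pi$ is Lipschitz on bounded sets. Together with Theorem~\ref{thm:est}, these two comparisons give the main theorem.

\begin{theorem}\label{thm:main}
For all $\rho\in(0,\infty)$ and $\eta\in(0,\frac12)$, there is a finite positive constant $\Phi(\rho,\eta)$ such that the NRPS policy satisfies
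\[
|\Delta_D|\le\Phi(\rho,\eta)\Big((\ln D)^{\frac12}D^{\eta-\frac12}+D^{-\eta}\Big)\qquad\text{for all }D\ge1 .
\]
\end{theorem}

Theorem 4.3 of \cite{YWB} asserts that there are finite positive functions $\Phi_2,\Phi_3,\Phi_4$ with
\[
\Delta_D<\Phi_2(\rho,\eta)D^{-1}+\Phi_3(\rho,\eta)(\ln D)^{\frac12}D^{\eta-\frac12}+\Phi_4(\rho,\eta)D^{-\eta}
\qquad\text{for all }D>4+e^{\frac1{1-2\eta}} .
\]
This follows from Theorem~\ref{thm:main} with $\Phi_2=\Phi_3=\Phi_4=\Phi$. Since our bound is two-sided, it also gives \cite[Corollary 4.4]{YWB} at once.

\begin{corollary}
Under the NRPS policy, $\Delta_D\to0$ as $D\to\infty$. For $\eta=\frac14$, we have $|\Delta_D|=\mathcal O\big((\ln D)^{1/2}D^{-1/4}\big)$.
\end{corollary}

\section{Conclusion and Future Extensions}
We proved the regret bound of \cite{YWB} without solving the provider's problem and without any condition on its dual variables. We did not optimize the constants, and we do not claim that the rate is the best possible. The comparison of optimal values uses bounded optimizers, a Lipschitz objective, and a balanced vector with positive entries, but it does not use concavity. It may therefore help with the nonlinear demand models suggested in \cite{YWB}, for which a matching estimation bound would also be needed.

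\appendix
\section*{Appendices}
\textbf{Outline.} Appendices~\ref{app:bounded}, \ref{app:est}, \ref{app:value}, and \ref{app:main} prove Lemma~\ref{lem:bounded}, Theorem~\ref{thm:est}, Proposition~\ref{prop:value}, and Theorem~\ref{thm:main}, in that order.

\section{Proof of Lemma \ref{lem:bounded}}\label{app:bounded}
The vector $\alpha_{\max}\one$ lies in $W(\vartheta)$ for every $\vartheta\in\Theta$. Each summand of \eqref{eq:H} is a quadratic in $w_{ij}$ whose coefficients are bounded over $\Theta$ and whose leading coefficient is at most $-\xi_{ij}/\beta_{\max}$. Thus $H(\vartheta,\cdot)$ is strictly concave, and $H(\vartheta,w)<H(\vartheta,\alpha_{\max}\one)$ for all $w$ outside a closed ball that does not depend on $\vartheta$. The maximum over $W(\vartheta)$ is therefore attained at a unique point, which lies in that ball. The prices $(a_{ij}-w_{ij})/b_{ij}$ at this point are bounded because $b_{ij}\ge\beta_{\min}$. The offsets in \eqref{eq:even} have size at most $\rho/\beta_{\min}$ and $\rho$. \qed

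\section{Proof of Theorem \ref{thm:est}}\label{app:est}
Fix $n\ge2$ and a link, and drop the subscript $ij$. For $v\in\mathbb R^2$, define
\[
g_t(v)=v_1-v_2\,p^t,\qquad Q(v)=\sum_{t=1}^n g_t(v)^2,\qquad G(v)=2\sum_{t=1}^n g_t(v)\,\epsilon^t-Q(v).
\]
The parameter $\theta+v$ has residual $\epsilon^t-g_t(v)$ on day $t$. So $G(v)$ is the decrease in the sum of squared residuals when $\theta$ is replaced by $\theta+v$, and $\delta=\tilde\theta^n-\theta$ maximizes $G$. Let $r=\|\hat\theta^n-\theta\|$, and let $B$ be the closed disk of radius $1+\diam\Theta_0$ centered at the origin.

\medskip\noindent
\textbf{Step 1:} We bound $Q$ from below.

For each even $t\le n$, \eqref{eq:even} gives $p^{t-1}-p^t\ge\rho\,n^{-\eta}/\beta_{\max}$. We also have
\[
v_2=\frac{g_t(v)-g_{t-1}(v)}{p^{t-1}-p^t},\qquad v_1=g_t(v)+v_2\,p^t .
\]
The prices are bounded by Lemma~\ref{lem:bounded}, so $\|v\|^2\le Cn^{2\eta}\big(g_{t-1}(v)^2+g_t(v)^2\big)$. Summing over the $\lfloor n/2\rfloor\ge n/3$ even values of $t$ gives a constant $\kappa>0$ such that
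\begin{equation}\label{eq:Q}
Q(v)\ge\kappa\,n^{1-2\eta}\|v\|^2\qquad\text{for all }v\in\mathbb R^2 .
\end{equation}
In particular, the least squares estimate is unique.

\medskip\noindent
\textbf{Step 2:} We find a small disk on which $G$ is large.

Since $\hat\theta^n$ is the projection of $\tilde\theta^n$ onto $\Theta_0$ and $\theta\in\Theta_0$, we have $r\le\|\delta\|$ and $r\le\diam\Theta_0$. Choose $s\in[0,1]$ with $\|s\delta\|=r$. The quadratic $u\mapsto G(u\delta)$ is maximal at $u=1$, so $\sum_t g_t(\delta)\epsilon^t=Q(\delta)$. Hence, by \eqref{eq:Q},
\[
G(s\delta)=(2s-s^2)\,Q(\delta)\ge s^2Q(\delta)=Q(s\delta)\ge\kappa\,n^{1-2\eta}r^2 .
\]
Prices and shocks are bounded, so $\|\nabla G\|\le Cn$ on $B$. The disk of radius $1/n$ centered at $s\delta$ lies in $B$, and on this disk we therefore have
\begin{equation}\label{eq:disk}
G(v)\ge\kappa\,n^{1-2\eta}r^2-C .
\end{equation}

\medskip\noindent
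\textbf{Step 3:} We integrate over $B$.

Fix a constant $\sigma>0$ with $[\underline\epsilon,\overline\epsilon]\subseteq[-\sigma,\sigma]$. For real $\lambda$ and $|y|\le\sigma$, convexity gives $e^{\lambda y}\le\cosh(\lambda\sigma)+(y/\sigma)\sinh(\lambda\sigma)$. This yields Hoeffding's bound \cite{Hoe},
\[
\E\big[e^{\lambda\epsilon^t}\,\big|\,\mathcal F_{t-1}\big]\le\cosh(\lambda\sigma)\le e^{\lambda^2\sigma^2/2},
\]
for every bounded $\mathcal F_{t-1}$-measurable $\lambda$. For a fixed $v$, take $\lambda=g_t(v)/\sigma^2$. Then the factor $\exp\big((2g_t(v)\epsilon^t-g_t(v)^2)/(2\sigma^2)\big)$ has conditional mean at most $1$. Conditioning successively for $t=n,\ldots,1$ gives $\E\,e^{G(v)/(2\sigma^2)}\le1$. By \eqref{eq:disk} and Tonelli's theorem,
\[
\frac{\pi}{n^2}\,\E\exp\left(\frac{\kappa\,n^{1-2\eta}r^2-C}{2\sigma^2}\right)
\le\E\int_B e^{G(v)/(2\sigma^2)}\,dv\le\area(B).
\]
Jensen's inequality now gives
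\[
\kappa\,n^{1-2\eta}\,\E\,r^2\le C+2\sigma^2\ln\frac{n^2\area(B)}{\pi},
\]
and the right side is at most a constant times $\ln n$, since $n\ge2$. \qed

\section{Proof of Proposition \ref{prop:value}}\label{app:value}
Let $h=(1+p_{\max})\|\vartheta-\vartheta'\|$. Replacing $\vartheta$ by $\vartheta'$ raises each lower bound in \eqref{eq:W} by at most $h$. Since $\one$ is balanced, it follows that $w^*(\vartheta)+h\one\in W(\vartheta')$. By Lemma~\ref{lem:bounded} and the boundedness of $\Theta$, this vector and $w^*(\vartheta)$ lie in a fixed closed ball. The function $H$ is smooth, hence Lipschitz, on the product of $\Theta$ and that ball. Therefore
\[
V(\vartheta')\ge H\big(\vartheta',w^*(\vartheta)+h\one\big)\ge H\big(\vartheta,w^*(\vartheta)\big)-C\|\vartheta-\vartheta'\|=V(\vartheta)-C\|\vartheta-\vartheta'\| .
\]
Exchanging $\vartheta$ and $\vartheta'$ finishes the proof.\footnote{This also settles measurability. If $\vartheta_k\to\vartheta$, every limit point of the bounded sequence $w^*(\vartheta_k)$ is feasible and optimal for $\vartheta$. By uniqueness, $x^*$ is continuous, so $x^d$ is $\mathcal F_{d-1}$-measurable.} \qed

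\section{Proof of Theorem \ref{thm:main}}\label{app:main}
\textbf{Step 1:} We bound the regret of one day.

Fix $d\le D$, and let $n$ be the even number in $\{d-2,d-1\}$, so that day $d$ uses the estimate $\hat\theta^n$. Each shock $\epsilon_{ij}^d$ is independent of $\hat\theta^n$. Taking expectations link by link in \eqref{eq:payoff} gives $\E\,\Pi(\hat\theta^n,x^*(\hat\theta^n),\epsilon^d)=\E\,V(\hat\theta^n)$. Thus
\[
R_d=\E\big[V(\theta)-V(\hat\theta^n)\big]+\E\big[\Pi(\hat\theta^n,x^*(\hat\theta^n),\epsilon^d)-\Pi(\theta,x^d,\epsilon^d)\big].
\]
Proposition~\ref{prop:value} bounds the first term. For the second, $\Pi$ is built from sums, products, and minima of its arguments, so it is Lipschitz on bounded sets. Its arguments here are bounded by Lemma~\ref{lem:bounded}, and $\|x^d-x^*(\hat\theta^n)\|\le Cd^{-\eta}$ on odd and even days alike. We conclude that
\begin{equation}\label{eq:day}
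|R_d|\le C\big(\E\,\|\hat\theta^n-\theta\|+d^{-\eta}\big).
\end{equation}

\medskip\noindent
\textbf{Step 2:} We average over the days.

If $d\ge3$, then $n\ge2$ and $d/2\le n\le D$. Theorem~\ref{thm:est}, summed over the links, gives
\[
\E\,\|\hat\theta^n-\theta\|\le\big(\E\,\|\hat\theta^n-\theta\|^2\big)^{\frac12}\le C(\ln D)^{\frac12}d^{\eta-\frac12}.
\]
If $d\le2$, then $\|\hat\theta^0-\theta\|\le\diam\Theta\le Cd^{-\eta}$. In both cases, \eqref{eq:day} yields
\[
|R_d|\le C\Big((\ln D)^{\frac12}d^{\eta-\frac12}+d^{-\eta}\Big).
\]
Finally, for $\gamma\in(0,\frac12)$ we have $\frac1D\sum_{d=1}^Dd^{-\gamma}\le\frac1D\int_0^Dy^{-\gamma}\,dy\le2D^{-\gamma}$. Applying this with $\gamma=\frac12-\eta$ and with $\gamma=\eta$ proves the theorem. \qed

\end{document}
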